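# Random Relaxation Restores Convergence of Gradient Descent with Exact Line Search on Smooth Coercive Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of gradient descent with exact line search may fail to converge on a smooth coercive convex function. We show that the random relaxation proposed by Andrei to speed up the method removes this failure. Let the exact steps be multiplied by independent, identically distributed factors in $(0,1]$ that are not almost surely equal to 1. Then, on every continuously differentiable convex function on $R^n$ with a bounded initial sublevel set, the iterates converge almost surely to a minimizer. The expected length of their path is at most the diameter of that set times a constant depending only on $n$ and on the law of the factors.

The randomness is essential. For every predetermined sequence of factors with upper limit 1, convergence fails on some coercive convex $C^\infty$ function of three variables. If the steps are halved independently with probabilities tending to zero, however slowly, it can fail with high probability in two variables.

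**Keywords:** relaxed gradient descent, exact line search, convergence of iterates, finite length, random steplength

## 1. Introduction

Cauchy's method moves along the negative gradient to the point where the function is smallest. For a smooth convex function with bounded sublevel sets, every accumulation point of its iterates is a minimizer. When there are many minimizers, this does not imply that the iterates converge.

Convergence of the whole sequence was obtained by changing the line search. Burachik, Graña Drummond, Iusem and Svaiter [5] and Kiwiel and Murty [9] proved it for Armijo-type searches. Iusem and Svaiter [8] added a proximal term to the one-dimensional problem. The stronger property of finite length is known for bounded gradient curves of quasiconvex functions (Manselli and Pucci [10]) and for bounded self-contracted curves (Daniilidis, David, Durand-Cartagena and Lemenant [6], Stepanov and Teplitskaya [12]). Gupta, Balakrishnan and Ramdas [7] and Böhm and Daniilidis [3] deduced it for gradient descent on convex functions when the steplength is at most the inverse of the Lipschitz constant of the gradient. The paper [3] also covers backtracking with Armijo parameter $1/2$. For the exact search itself the answer is negative. Bolte and Pauwels [4] constructed, for each finite $k\ge2$, a coercive convex $C^k$ function in the plane on which the iterates do not converge.

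Random relaxation of the exact step was introduced for a different purpose, namely speed. Raydan and Svaiter [11] studied it for quadratics. Andrei [2] proposed the Relaxed Gradient Descent (RGD) algorithm for general convex functions, in which the step is multiplied by a factor $\theta_k$ uniformly distributed in $(0,1)$. His analysis assumes strong convexity and treats the factors as a given sequence, so their randomness plays no role in it.

We ask whether RGD with exact line search converges without strong convexity and, if it does, whether the randomness is the reason. For bounded sublevel sets both answers are positive. Theorem 1 shows that if

$$E[\theta_k(1-\theta_k)\mid\text{past}]\ge c\,E[\theta_k\mid\text{past}]$$

for some $c>0$, then

$$E\sum_{k}\|x_{k+1}-x_k\|\le K(n,c)\operatorname{diam}\{f\le f(x_0)\}.$$

No Lipschitz constant, growth condition or sufficient decrease is assumed. The condition allows the great majority of the steps to be exact.

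Theorem 2 shows that this result cannot be proved one realization at a time, because every fixed sequence of factors with upper limit 1 fails on some function. Thus halving one step in a million at random ensures convergence, whereas halving all steps except every millionth does not. Theorem 3 shows that the probability of halving cannot be allowed to tend to zero. The principle that a function cannot anticipate a random steplength also underlies the work of Altschuler and Parrilo [1] on rates for separable strongly convex functions.

Section 2 proves the length estimate. Section 3 constructs the counterexamples. Section 4 combines them into necessary and sufficient conditions for three families of relaxation rules.

## 2. Finite Length of the Randomly Relaxed Method

Let $f:R^n\to R$ be convex and continuously differentiable, and suppose that $S=\{x:f(x)\le f(x_0)\}$ is bounded. We write $g_k=\nabla f(x_k)$.

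**Relaxed Gradient Descent with exact line search (RGD)**

*Step 1.* Choose $t_k\in\arg\min_{t\ge0}f(x_k-tg_k)$ and put $y_k=x_k-t_kg_k$.

*Step 2.* Draw $\theta_k\in(0,1]$.

*Step 3.* Put $x_{k+1}=x_k+\theta_k(y_k-x_k)$, increase $k$ by one and return to Step 1.

The points $x_k,y_k$ are $\mathcal F_k$-measurable and $\theta_k$ is $\mathcal F_{k+1}$-measurable, for some filtration $(\mathcal F_k)$. In this section we assume that, for some $c\in(0,1)$ and all $k$,

$$E[\theta_k(1-\theta_k)\mid\mathcal F_k]\ge c\,E[\theta_k\mid\mathcal F_k].\tag{1}$$

**Example 1.** Independent uniform factors satisfy (1) with $c=1/3$. If each step is independently halved with probability $p>0$ and is otherwise exact, then (1) holds with $c=p/4$.

Put $s_k=x_{k+1}-x_k$ and $\ell_k=\|y_k-x_k\|$, so that $\|s_k\|=\theta_k\ell_k$. Let $u_k=-g_k/\|g_k\|$, with $u_k=0$ if $g_k=0$. The sets $S_k=\{f\le f(x_k)\}$ are convex and decreasing, $S_k$ contains the segment $[x_k,y_k]$, and

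$$\langle z-x_k,u_k\rangle\ge0\qquad(z\in S_k).\tag{2}$$

A *stretch* $I=[a,b]$ consists of the points $x_a,\dots,x_b$ and the steps $a\le k<b$. Its length is $L(I)=\sum_{a\le k<b}\|s_k\|$, and $D(I)$ is the diameter of its set of points.

The idea of the proof is the following. While the sublevel sets hardly change, a relaxed step ends inside a segment that nearly lies in their boundary, so the next directions are nearly orthogonal to it. This cannot happen $n+1$ times in succession. A long path in an almost constant sublevel set therefore requires an unlikely sequence of draws. We must detect such draws at all scales and bound their total cost.

We call $I=[a,b]$ *$\varepsilon$-frozen at scale $r$* if $D(I)\le2r$ and every point of

$$Z=\{z\in S_a:\|z-x_a\|\le3r\}$$

is within distance $\varepsilon r$ of $S_b$. In that case (2) gives

$$\langle z-x_k,u_k\rangle\ge-\varepsilon r\qquad(z\in Z,\ a\le k<b).\tag{3}$$

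Taking $z=x_i$ and expanding $\|x_{k+1}-x_i\|^2$, as in the usual Fejér argument, we get

$$\|x_j-x_i\|^2\le\sum_{k=i}^{j-1}\|s_k\|\,(\|s_k\|+2\varepsilon r)\qquad(a\le i\le j\le b).\tag{4}$$

The first lemma controls steps that are short only because $\theta_k$ is small.

**Lemma 1.** *For $B\ge1$, $\rho\in(0,1]$ and $\tau>0$ there is $\sigma=\sigma(n,B,\rho,\tau)\in(0,\rho]$ with the following property. If $I$ is $\varepsilon$-frozen at scale $r$, with $\varepsilon\le\sigma$ and $L(I)\le Br$, then the steps of $I$ with $\ell_k\ge\rho r$ and $\|s_k\|<\sigma r$ have total length less than $\tau r$.*

*Proof.* Rescale so that $r=1$, and call the steps in question *creeping*. Choose $\omega\in(0,\rho/3]$ and an integer $N\ge1$ such that

$$nB\left(1/N+8\sqrt\omega+6\omega/\rho\right)<\tau,$$

and put $\sigma=\omega^{2^N}$. For one of the numbers $w=\omega^{2^i}$, $0\le i<N$, the steps with $w^2\le\|s_k\|<w$ have total length at most $B/N$. Call these steps *medium*, and note that $\varepsilon\le\sigma\le w^2$.

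Delete the steps of length at least $w$, of which there are at most $B/w$. What remains can be cut into at most $3B/w$ stretches $J$, each with $L(J)<2w$.

Fix such a $J$. Let $d$ be the sum of all its steps, $v$ the sum of its creeping steps, and $\Lambda$ the total length of the latter. If $j$ is a creeping step of $J$, then $x_j+\rho u_j\in Z$. So (3) gives, for every step $k$ of $J$,

$$\langle u_j,u_k\rangle\ge-(\varepsilon+2w)/\rho\ge-\gamma,\qquad\gamma=3\omega/\rho\le1.$$

We have $t\ge t^2-2\gamma$ on $[-\gamma,1]$. Moreover, with both sums taken over the creeping steps,

$$\sum_{j,k}\|s_j\|\|s_k\|\langle u_j,u_k\rangle^2=\Big\|\sum_j\|s_j\|u_ju_j^T\Big\|_F^2\ge\Lambda^2/n,$$

because the matrix has trace $\Lambda$. Therefore

$$\Lambda\|d\|\ge\langle v,d\rangle\ge\Lambda^2/n-2\gamma\Lambda L(J),$$

which gives $\Lambda\le n\|d\|+2n\gamma L(J)$. By (4), $\|d\|$ is at most the length of the medium steps of $J$ plus $\sqrt{6w^3}$. Summing over $J$, the creeping steps have total length at most $n(B/N+8B\sqrt w+2\gamma B)<\tau$. ■

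Put $\eta=c/2$ and $\kappa=c/8$. Given $B\ge1$ and $\rho_0\in(0,1]$, we define thresholds

$$\rho_0\ge\sigma_0\ge\rho_1\ge\sigma_1\ge\dots\ge\rho_n\ge\sigma_n=:\varepsilon.$$

Here $\sigma_j=\sigma(n,B,\rho_j,\kappa\rho_j)$ is given by Lemma 1, and $\rho_{j+1}\in(0,\sigma_j]$ is so small that

$$(2/\eta)^n(n+1)\sqrt{3B\rho_{j+1}}\le\frac{\sigma_j}{n+1}.\tag{5}$$

A *stage* of level $j$ at scale $r$, started at an index $m$, is defined as follows. An index $k\ge m$ is *wide* if $\ell_k\ge\rho_jr$. The stage ends at the first wide $k$ for which at least one of the following holds:

- $\|s_k\|\ge\sigma_jr$;
- the sum of $\theta_i$ over the wide indices $m\le i\le k$ is at least $\kappa$.

The stage is then *won* if $\theta_k\le1-\eta$, and *lost* otherwise. The next stage starts at $k+1$. A stage that never ends is neither won nor lost.

A *round* consists of $n+1$ consecutive stages, of levels $0,1,\dots,n$. It is *lost* if all its stages end and at least one of them is lost.

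**Lemma 2.** *Let $I$ be $\varepsilon$-frozen at scale $r$, with $L(I)\le Br$. Then every round at scale $r$ that starts and ends in $I$ is lost.*

*Proof.* Take $r=1$. Suppose that all stages are won and that they end at $k_0<\dots<k_n$. We have $\|s_{k_j}\|\ge\sigma_j$. Otherwise all wide steps of stage $j$ would be shorter than $\sigma_j$ and would have total length at least $\kappa\rho_j$, contrary to Lemma 1.

Put $p_j=x_{k_j}$ and $q_j=x_{k_j+1}$. All steps of stage $j$ before the last one are shorter than $\rho_j$. Hence (4) gives

$$\|p_j-q_{j-1}\|\le\Delta_j:=\sqrt{3B\rho_j}\qquad(1\le j\le n).$$

Fix $i<j$, and consider the affine function $h(z)=\langle z-p_j,u_{k_j}\rangle+\varepsilon$. By (3) it is nonnegative on $Z$. Since stage $m$ is won, the point $q_m+\eta(q_m-p_m)$ lies on $[x_{k_m},y_{k_m}]$. It is within distance 1 of $q_m$, so it belongs to $Z$. Consequently, for $i\le m<j$,

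$$h(p_m)\le(2/\eta)\,h(q_m),\qquad h(q_m)\le h(p_{m+1})+\Delta_{i+1}.$$

Starting from $h(p_j)=\varepsilon\le\Delta_{i+1}$ and going backwards, we find that $h(p_i)$ and $h(q_i)$ both lie between 0 and $(2/\eta)^n(n+1)\Delta_{i+1}$. Their difference is $\langle s_{k_i},u_{k_j}\rangle$, so (5) yields

$$|\langle u_{k_i},u_{k_j}\rangle|\le\frac1{n+1}.$$

The Gram matrix of the unit vectors $u_{k_0},\dots,u_{k_n}$ is thus strictly diagonally dominant. These $n+1$ vectors of $R^n$ would be linearly independent, which is impossible. ■

The next lemma is the only place where (1) is used.

**Lemma 3.** *For any thresholds, any scale and any index $m$, the conditional probability given $\mathcal F_m$ that $M$ consecutive rounds started at $m$ are all lost is at most $\left(1-(c/10)^{n+1}\right)^M$.*

*Proof.* Conditionally on $\mathcal F_k$, condition (1) gives $cE\theta_k\le E[\theta_k;\theta_k\le1-\eta]+\eta E\theta_k$. Hence

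$$E[\theta_k;\ \theta_k\le1-\eta\mid\mathcal F_k]\ge\frac c2E[\theta_k\mid\mathcal F_k]\ge\frac c4P(\theta_k>1-\eta\mid\mathcal F_k).$$

Consider a stage started at a stopping time, and condition on the past at that time. Let $\chi_k$ indicate that $k$ is wide and that the stage has started and has not ended before $k$. This variable is $\mathcal F_k$-measurable. If $\chi_k=1$ and $\theta_k>1-\eta$, the stage ends at $k$ and is lost. Therefore

$$\frac c4P(\text{lost})=\frac c4E\sum_k\chi_k1_{\{\theta_k>1-\eta\}}\le E\sum_k\chi_k\theta_k1_{\{\theta_k\le1-\eta\}}\le\kappa+P(\text{won}).$$

Since $P(\text{won})\le1-P(\text{lost})$, it follows that $P(\text{lost})\le1-c/10$. By successive conditioning, a round contains no lost stage with probability at least $(c/10)^{n+1}$. Conditioning at the start of each round proves the lemma. ■

A path may also be long while staying in a very small region. We treat this by induction on the dimension of a subspace to which the steps are nearly parallel. An induction of this kind was used for self-contracted curves in [12].

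For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$, and let

$$T_V([a,b])=\sum_{a\le k<b}\operatorname{dist}(s_k,V).$$

A *$\lambda$-charge* is a sequence of nonnegative random variables $W_k$ with $EW_k\le\lambda E\|s_k\|$ for all $k$. These variables may depend on the future. We write $W([a,b])=\sum_{a\le k<b}W_k$.

**Lemma 4.** *For every $d\in\{0,\dots,n\}$ and $\lambda>0$ there are a constant $K\ge1$, depending only on $n,c,d,\lambda$, and a $\lambda$-charge $W$ such that*

$$L(I)\le K\big(D(I)+T_V(I)\big)+W(I)\tag{6}$$

*for all stretches $I$ and all subspaces $V$ of dimension $d$ simultaneously.*

*Proof.* For $d=0$ take $K=1$ and $W=0$. Let $d\ge1$, and let $K',W'$ correspond to $d-1$ and $\lambda/24$.

*Part 1: the charge.* Put

$$\delta=\frac1{130K'},\qquad\rho_0=\frac{\delta^2}9,\qquad m=2(n+1)M+2,\qquad B=3m,$$

where the integer $M$ is so large that

$$\frac{2B}{\rho_0}\left(1-(c/10)^{n+1}\right)^M\le\frac\lambda2 .$$

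This is possible because $B$ grows only linearly with $M$. Use the thresholds and the number $\varepsilon$ associated with $B$ and $\rho_0$. Let $A_{k,r}$ be the event that $M$ consecutive rounds at scale $r$, started at $k+1$, are all lost. Define

$$W''_k=\sum_{r}Br\,1_{A_{k,r}},$$

where $r$ runs over the integer powers of 2 with $\rho_0r\le\|s_k\|$. These powers sum to at most $2\|s_k\|/\rho_0$. By Lemma 3, $E[W_k''\mid\mathcal F_{k+1}]\le\lambda\|s_k\|/2$. Hence $W=12W'+W''$ is a $\lambda$-charge. The rest of the proof is deterministic.

*Part 2: a stretch followed by a displacement along $V$.* Let $a\le b\le b'$, let $r$ be an integer power of 2, and suppose that

$$\|x_k-x_{b'}\|\le r\quad(a\le k\le b'),\qquad\|P_V(x_b-x_{b'})\|\ge r/8.\tag{7}$$

We claim that

$$L([a,b])\le K_1\big(r+T_V([a,b])\big)+W([a,b]),\tag{8}$$

where $K_1=396K'+B+B(1+8/\varepsilon)^n$.

Each step has length at most $2r$. We can therefore cut $[a,b]$ into consecutive *blocks* $J$ with $r\le L(J)<3r$, and a remainder of length less than $r$. Call a block *slow* if $D(J)\le\delta r$.

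Let $J$ be slow, with first point $x$. By (7), for one of the points $z\in\{x_b,x_{b'}\}$ the vector $v=z-x$ satisfies $\|P_Vv\|\ge r/16$. Also $\|v\|\le2r$. For each step $k$ of $J$ we have $z\in S_k$, so (2) gives $\langle v,s_k\rangle\ge-\delta r\|s_k\|$. Summing over $J$,

$$\sum_k|\langle v,s_k\rangle|\le\Big\langle v,\sum_ks_k\Big\rangle+2\delta rL(J)\le4\delta rL(J).$$

For $w=P_Vv/\|P_Vv\|$ it follows that

$$\sum_k|\langle w,s_k\rangle|\le64\delta L(J)+32T_V(J).$$

The subspace $V'=V\cap w^\perp$ has dimension $d-1$, and $T_{V'}(J)\le64\delta L(J)+33T_V(J)$. Since $D(J)\le\delta L(J)$ and $65\delta K'=1/2$, the induction hypothesis gives

$$L(J)\le66K'T_V(J)+2W'(J).\tag{9}$$

Now collect the blocks into *groups* $G$ of $m$ consecutive blocks. Each group has length at most $Br$, and so does the part of $[a,b]$ left over. Every group falls under one of three cases.

(i) *At least half of its blocks are slow.* Then $L(G)$ is at most six times their total length. By (9), $L(G)\le396K'T_V(G)+12W'(G)$.

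(ii) *It is not $\varepsilon$-frozen at scale $r$.* Then its first sublevel set contains a point $z_G$, within $4r$ of $x_{b'}$, whose distance from its last sublevel set exceeds $\varepsilon r$. The sublevel sets decrease, so the points $z_G$ of different groups are more than $\varepsilon r$ apart. By comparison of volumes there are at most $(1+8/\varepsilon)^n$ such groups.

(iii) *It is $\varepsilon$-frozen at scale $r$, and more than half of its blocks are not slow.* A block that is not slow contains a step with $\|s_k\|\ge\rho_0r$, since otherwise (4) would give $D(J)^2\le9\rho_0r^2=\delta^2r^2$. So $G$ contains at least $(n+1)M+1$ such steps, and each of them ends any stage in progress. Let $k$ be the first. The $M$ rounds started at $k+1$ all end in $G$, and they are lost by Lemma 2. Hence $L(G)\le Br\le W_k''$.

Adding these estimates proves (8).

*Part 3: an arbitrary stretch.* Let $I=[a_*,b']$ with $a_*<b'$, and put

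$$R(t)=\max_{t\le j\le b'}\|x_j-x_{b'}\|.$$

Let $a$ be the largest index $t\in[a_*,b')$ with $T_V([t,b'])\ge R(t)/2$. If there is none, let $a=a_*$.

Put $a_0=a$. As long as $R_i:=R(a_i)>0$, let $b_i$ be the last index in $[a_i,b']$ with $\|x_{b_i}-x_{b'}\|\ge R_i/2$, and put $a_{i+1}=b_i+1$. Then $R_{i+1}<R_i/2$ and $\|s_{b_i}\|\le2R_i$.

If $b_i>a_i$, the choice of $a$ gives

$$T_V([b_i,b'])<R(b_i)/2=\|x_{b_i}-x_{b'}\|/2,$$

and therefore $\|P_V(x_{b_i}-x_{b'})\|\ge R_i/4$. Thus (7) holds for $a_i,b_i,b'$ and the power of 2 in $[R_i,2R_i)$. Summing (8) and the lengths $\|s_{b_i}\|$, we obtain

$$L([a,b'])\le(4K_1+4)R(a)+K_1T_V([a,b'])+W([a,b']).$$

Either $R(a)\le2T_V([a,b'])$, or $a=a_*$ and $R(a)\le D(I)$. If $a>a_*$, repeat the argument on $[a_*,a]$. After finitely many repetitions we get (6) with $K=9K_1+8$. ■

**Theorem 1.** *Let $f$ be convex and continuously differentiable on $R^n$, let $S$ be bounded, and assume (1). Then*

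$$E\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le K(n,c)\operatorname{diam}S.\tag{10}$$

*In particular, $x_k$ converges almost surely. If $\sum\theta_k=\infty$ almost surely, the limit is almost surely a minimizer.*

*Proof.* Apply Lemma 4 with $d=n$, $V=R^n$ and $\lambda=1/2$. For $I=[0,N]$ it gives

$$EL(I)\le K\operatorname{diam}S+\tfrac12EL(I).$$

Since $L(I)\le N\operatorname{diam}S$, the last term is finite and can be subtracted. Letting $N\to\infty$ proves (10).

Suppose that $x_k\to\bar x$ and $\nabla f(\bar x)\ne0$. On some ball of radius $2\varrho$ around $\bar x$, any two gradients have positive inner product. The exact search gives $\langle\nabla f(y_k),g_k\rangle=0$. So for large $k$ the point $y_k$ is outside this ball and $\ell_k\ge\varrho$. Now $\sum\theta_k\ell_k<\infty$ forces $\sum\theta_k<\infty$. ■

The proof of (10) used only the convexity of the sublevel sets, inequality (2), and $f(y_k)\le f(x_k)$. Hence (10) also holds for continuously differentiable quasiconvex functions, and for any line search in Step 1 that does not increase $f$.

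## 3. Relaxations That Do Not Ensure Convergence

As in [4], we first design a polygon and then find a convex function with prescribed gradient directions on it. We need only countably many points, which permits a short construction of class $C^\infty$.

**Lemma 5.** *Let $z_0,z_1,\dots$ be a bounded sequence in $R^n$, and let $d_0,d_1,\dots$ be vectors such that*

$$\inf_{j>i}\langle z_j-z_i,d_i\rangle>0\qquad\text{for every }i.\tag{11}$$

*Then there is a coercive convex $C^\infty$ function $f$ such that, for every $i$, the vector $-\nabla f(z_i)$ is a positive multiple of $d_i$ and $\nabla^2f(z_i)$ is positive definite.*

*Proof.* Normalize $\|d_i\|=1$. Let $c_i\in(0,1]$ be a lower bound for the infimum in (11), let $R\ge1$ bound the diameter of the sequence, and put $\varepsilon_i=c_i/(4R)$. Fix a nondecreasing convex $C^\infty$ function $\varphi$ that vanishes on $(-\infty,-1]$ and has $\varphi'(0)=1$. For $\|v-d_i\|\le\varepsilon_i$ define

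$$\psi_{i,v}(x)=\frac{c_i}2\,\varphi\!\left(\frac2{c_i}\Big[-\langle x-z_i,v\rangle+\frac{\varepsilon_i}R\|x-z_i\|^2\Big]\right).$$

This function is nonnegative, convex and coercive. At $z_i$ it has gradient $-v$ and a positive definite Hessian. At $z_j$ with $j>i$ the square bracket is at most $-c_i/2$, so the gradient vanishes there.

Choose $\lambda_i>0$ successively, so small that for all admissible $v$:

- the derivatives of $\lambda_i\psi_{i,v}$ of orders $0,\dots,i$ are bounded by $2^{-i}$ on $\{\|x\|\le i\}$;
- $\lambda_i\|\nabla\psi_{i,v}(z_j)\|\le2^{-i}\lambda_j\varepsilon_j$ for all $j<i$.

Consider the equations

$$v_j=d_j+\lambda_j^{-1}\sum_{i>j}\lambda_i\nabla\psi_{i,v_i}(z_j),\qquad j\ge0.$$

When restricted to indices at most $N$, they are solved by backward substitution, and the solution satisfies $\|v_j-d_j\|\le\varepsilon_j$. A diagonal subsequence and dominated convergence give a solution of the full system. The function $f=\sum_i\lambda_i\psi_{i,v_i}$ then has $\nabla f(z_j)=-\lambda_jd_j$ and all the other required properties. ■

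For this $f$, a line through $z_i$ orthogonal to $d_i$ has $z_i$ as its unique minimizer. This lets us prescribe the results of the line searches.

**Theorem 2.** *Let $\theta_k\in(0,1]$ be a deterministic sequence with $\limsup\theta_k=1$. There are a coercive convex $C^\infty$ function on $R^3$ and a starting point for which every line search of RGD has a unique solution and the iterates do not converge.*

*Proof.* Put $a_j=1+2^{-j}$. Choose indices $k_1\ge1$ and $k_{j+1}\ge k_j+2$ with $1/\theta_{k_j}-1\le2^{-j-4}$. Call the steps $k_j$ *long* and all other steps *short*. Divide the short steps into consecutive *runs*, ending a run at $k$ exactly when $\theta_k=1$ or step $k+1$ is long. Assign to the runs the coordinate directions $e_2,e_3,e_2,e_3,\dots$ in turn.

*The path.* Start at $x_0=-a_1e_1$. Suppose that the $i$-th run has direction $e$ and starts at the point $x$. For all its steps put $y_k=x+2^{-i}e$ and $x_{k+1}=x_k+\theta_k(y_k-x_k)$.

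For a long step $k=k_j$, let $e$ and $e'$ be the directions of the preceding and the following run. Put

$$s_k=-(-1)^j(a_j+a_{j+1})e_1+\beta_je+\beta_j'e',\qquad x_{k+1}=x_k+s_k,\qquad y_k=x_k+s_k/\theta_k,$$

where

$$\beta_j=2^{-j}1_{\{\theta_{k-1}<1\}},\qquad\beta'_j=2^{-j}1_{\{\theta_k<1\}}.$$

This step takes the first coordinate from $(-1)^ja_j$ to $(-1)^{j+1}a_{j+1}$. So the sequence $x_k$ does not converge. All the points $x_k,y_k$ lie in a bounded set.

*The interpolation data.* List $x_0,x_1,\dots$, giving $x_k$ the direction $s_k=x_{k+1}-x_k$. For each long step $k=k_j$ make the following insertions.

- If $\theta_{k-1}<1$, insert $y_{k-1}$ just after $x_k$, with direction $-(-1)^je_1$.
- If $\theta_k<1$, insert $y_k$ just after $x_{k+1}$, with direction $w=e'+(-1)^j\beta_j'(a_j+a_{j+1})^{-1}e_1$.

These two directions are orthogonal to $s_{k-1}$ and $s_k$, respectively.

Every point listed after $x_k$ has second and third coordinates at least those of $x_k$. The first coordinate $X$ of every point listed from $x_{k_j+1}$ onwards satisfies $|X|\le a_j-2^{-j-2}$. From $x_{k_j+2}$ onwards it satisfies $|X|\le a_{j+1}$. We now check (11) for the four kinds of points.

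(i) Consider $x_k$, where step $k$ is short with direction $e$. The points $z$ from $x_{k+1}$ onwards satisfy $\langle z-x_k,e\rangle\ge\|s_k\|>0$. The only other possible later point is $y_{k-1}$ with $k-1=k_j$. For it the product is $(1/\theta_{k-1}-1)\beta'_j>0$.

(ii) Consider $x_k$ with $k=k_j$. The points $z$ from $x_{k+1}$ onwards satisfy $\langle z-x_k,s_k\rangle\ge2^{-j-2}$. If $y_{k-1}$ was inserted, then $y_{k-1}-x_k$ is a positive multiple of $e$, and $\langle e,s_k\rangle=\beta_j>0$.

(iii) For an inserted point $y_{k_j-1}$, the infimum in (11) is at least $2^{-j-2}$.

(iv) For an inserted point $y_k$ with $k=k_j$, every later point $z$ satisfies

$$\langle z-y_k,w\rangle=\langle z-x_{k+1},w\rangle\ge\langle z-x_{k+1},e'\rangle\ge\|s_{k+1}\|>0.$$

*The line searches.* Let $f$ be given by Lemma 5. It remains to see that each $y_k$ is a listed point whose direction is orthogonal to $s_k$. Let $m$ be the last step of the run containing $k$, with $m=k$ if $k$ is long. Then $y_k=y_m$, and $s_k$ is parallel to $s_m$. If $\theta_m<1$, the point $y_m$ was inserted with a direction orthogonal to $s_m$. If $\theta_m=1$, then $y_m=x_{m+1}$, and $s_{m+1}\perp s_m$ by the alternation of the runs and the definition of $\beta_j,\beta_j'$. Hence RGD generates exactly the sequence $x_k$. ■

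In particular, an accumulation point of $\theta_k$ in $(0,1)$, which is the hypothesis of [2, Theorem 1], does not ensure convergence without strong convexity. The next theorem concerns random relaxation that fades out.

**Theorem 3.** *Let the $\theta_k$ be independent, with $P(\theta_k=1/2)=p_k$ and $P(\theta_k=1)=1-p_k$, and suppose that $p_k\to0$. For every $\varepsilon>0$ there are a coercive convex $C^\infty$ function on $R^2$ and a starting point for which RGD fails to converge with probability at least $1-\varepsilon$.*

*Proof.* Put $a_i=1+2^{-i}$. For signs $\nu_i=\pm1$, consider the polygon with vertices

$$v_{2i}=(\nu_ia_i,\,-2^{-i}),\qquad v_{2i+1}=(\nu_{i+1}a_{i+1},\,-2^{-i}),\qquad i\ge0.$$

Side $l$ joins $v_l$ to $v_{l+1}$, and consecutive sides are orthogonal. Call side $2i$ long if $\nu_{i+1}\ne\nu_i$, and call all other sides short. Choose the signs so that there are infinitely many long sides and

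$$\sum_{l\text{ long}}\ \sup_{k\ge l}p_k\le\varepsilon/2.$$

For a long side put $m_l=0$. For a short side choose $m_l$ so large that $p_kp_{k+1}\cdots p_{k+m_l}\le\varepsilon2^{-l-2}$ for all $k$. Both choices are possible because $p_k\to0$.

List the points

$$v_l+(1-2^{-m})(v_{l+1}-v_l),\qquad0\le m\le m_l,$$

in their order along the polygon, each with direction $v_{l+1}-v_l$. If side $l$ is short, every point $z$ from $v_{l+1}$ onwards satisfies $\langle z-v_{l+1},v_{l+1}-v_l\rangle\ge0$. If side $2i$ is long, every point after $v_{2i}$ has first coordinate of modulus at most $a_{i+1}<a_i$. Thus (11) holds. Take $f$ from Lemma 5, and let $x_0=v_0$.

From any listed point on side $l$, the line search returns $v_{l+1}$. So the iterates can leave the list on this side only if the first $m_l+1$ steps after reaching $v_l$ are all halved. The vertex $v_l$ is reached, if at all, at a stopping time not smaller than $l$. By independence and the choices above, the probability of ever leaving the list is at most $\varepsilon$. On the complementary event the iterates visit every vertex, and they accumulate at both $(1,0)$ and $(-1,0)$. ■

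With $p_k=0$ this recovers the failure of exact line search found in [4].

## 4. Comparison of Relaxation Rules

Call a rule for choosing the factors *convergent* if RGD converges almost surely for every $n$, every coercive convex $C^1$ function on $R^n$ and every starting point.

**Theorem 4.**

*(a) Independent factors with a common law on $(0,1]$ form a convergent rule if and only if $P(\theta_0=1)<1$.*

*(b) A deterministic sequence in $(0,1]$ is a convergent rule if and only if $\limsup\theta_k<1$.*

*(c) Independent halving with nonincreasing probabilities $p_k$ is a convergent rule if and only if $\lim p_k>0$.*

*Proof.* Sufficiency follows from Theorem 1. In (a) take $c=E[\theta_0(1-\theta_0)]/E\theta_0$. In (b) restart at an index after which $\theta_k\le1-c$ for some $c>0$. In (c) take $c=\frac14\lim p_k$. Necessity follows from Theorem 2 in (a) and (b), and from Theorem 3 in (c). ■

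Table 1 lists some particular cases.

**Table 1.** Convergence of the iterates on coercive convex functions.

| Factors $\theta_k$ | Convergent rule | Reason |
|---|---|---|
| All equal to 1 | no | [4] |
| Independent, uniform in $(0,1)$ | yes | Theorem 1, $c=1/3$ |
| Almost any fixed realization of the preceding rule | no | Theorem 2 |
| $1/2$ with probability $p>0$, otherwise 1 | yes | Theorem 1, $c=p/4$ |
| $1/2$ with probability $p_k\to0$, otherwise 1 | no | Theorem 3 |
| 1 at every $N$-th step, otherwise $1/2$ | no | Theorem 2 |

The second and third rows describe the algorithm of [2]. For each function, almost every sequence of factors gives convergence. Yet for almost every sequence of factors there is a function on which convergence fails. What matters is that the length $\ell_k$ of the exact step is fixed before $\theta_k$ is drawn. In Theorem 2 the function is built after the factors are known, and it makes the exact step very short whenever a substantial relaxation is due.

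## 5. Conclusion

On continuously differentiable convex functions with a bounded initial sublevel set, random relaxation gives Cauchy's method two guarantees that it otherwise lacks: convergence of the iterates and finite expected path length. Independent factors with any fixed law on $(0,1]$ other than the point mass at 1 are enough. Neither a predetermined sequence with upper limit 1 nor independent halving with vanishing probability gives such a guarantee.

The constant $K(n,c)$ produced by the proof grows very quickly with $n$, and we have not determined its true size. We also leave open whether RGD converges when a minimizer exists but the sublevel sets are unbounded.
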